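# Generative Stochastic Networks Trained to Finite Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the stationary distribution of a Generative Stochastic Network (GSN) can be from its target when the decoder is accurate only on average over the training distribution. The original GSN theorem assumes an exact decoder, and its perturbation bound needs a finite state space and a small error at every state. We give the worst-case error, up to universal constants, for every GSN on standard Borel spaces and at every level of accuracy. We then bound it on both sides by a mixing time and an escape rate, and obtain a necessary and sufficient condition for consistency. For denoising autoencoders we identify, within a factor of 9, the best constant relating excess log-loss to error in the generated distribution. Gaussian corruption on $\mathbb R^d$ violates the consistency condition for every data distribution. For local noise of width $\sigma$ on the $d$-dimensional torus, a decoder error $\delta$ has a worst-case effect of order $\min(1,\delta/\sigma^2)$ until $\delta$ reaches order $\sigma^d$, where the chain can collapse to a point.

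## 1 Introduction

Generative models defined by a learned Markov chain include dependency networks (Heckerman et al., 2000) and denoising autoencoders (Bengio et al., 2013). Bengio et al. (2014) brought both into the GSN framework, in which the chain also carries a recurrent latent state. Their main theorem says that an exact decoder keeps the data distribution stationary. For inexact decoders, they and Alain et al. (2016) appeal to the finite-state bound of Schweitzer (1968). Later perturbation theory covers general spaces (Mitrophanov, 2005; Rudolf & Schweizer, 2018), but still requires a bound, possibly weighted, on the error at every state.

Training, however, controls only an average error, and less is known in that setting. For finite dependency networks, Takabatake & Akaho (2021, 2026) bound the error in the conditionals of the stationary distribution and prove consistency. Koehler et al. (2023) relate pseudolikelihood to likelihood through a functional inequality for the fitted model. Stevenson et al. (2026) bound the error after finitely many sweeps, and give examples in which a small average error ruins the stationary distribution. Such failures are also known for Langevin dynamics (Lee et al., 2022; Cao et al., 2026), and Gaitonde & Mossel (2025) avoid them by modifying the chain. In stochastic control, where the decoder is called a policy, there are sufficient conditions for long-run averages to depend continuously on it (Saldi et al., 2013; Stettner, 2024).

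For a given data distribution and encoder, then, how much does an accurate decoder guarantee? We answer this question with the following contributions.

**1 – Intuition:** Section 2 explains why both mixing and escape from rare regions must enter the answer.

**2 – Log-likelihood training:** For every denoising autoencoder, we find within a factor of 9 the best constant in a bound that is linear in the excess log-loss (Theorem 2).

**3 – General theory:** Our main result, Theorem 3, shows for every GSN that the worst stationary error $\omega(\delta)$ at accuracy $\delta$ satisfies
$$\frac1{272}\cdot\frac{\delta}{\delta+\beta(\delta/2)}\ \le\ \omega(\delta)\ \le\ \frac{4\delta}{\delta+\beta(\delta)},$$
where $\beta$ is defined by a single step of the chain. Theorem 4 gives two-sided bounds in terms of simpler quantities. Its upper bound proves that the learned chain has a unique stationary distribution, instead of assuming it.

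**4 – Consistency:** Either $\omega(\delta)=O(\delta)$, or $\omega(\delta)\ge1/2$ for all $\delta>0$, and we say exactly which case occurs (Section 3.4). It follows that the consistency theorem of Bengio et al. (2013) needs an additional hypothesis on infinite spaces.

**5 – Dependency networks:** For positive distributions on countable alphabets, consistency holds exactly when at most one variable has infinitely many values (Section 3.5).

**6 – Example application:** Section 4 finds the worst-case error for local noise in every dimension.

## 2 Spending too long in rare regions

The training loss weights a region by how often the corrupted data visit it. The stationary distribution also weights it by how long the learned chain stays there. If the chain enters a region at rate $\delta$ and leaves at rate $\beta$, it spends a fraction $\delta/(\delta+\beta)$ of its time inside.

The exit rate can be small for two reasons. The exact chain may mix slowly, so that each mistake is remembered for a long time. Alternatively, the decoder may hold the chain in a region that training rarely visits, creating what Bengio et al. (2013) call a spurious mode. The loss barely constrains the decoder there, so only the noise in the encoder can be relied on to force an exit.

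Como & Fagnani (2015) used mixing, entrance and exit quantities to bound the effect of changing a set of rows of a stochastic matrix. Their exit probability is a property of the perturbed chain. Here the error may be spread over all states, and we want matching bounds that depend only on the exact network and the accuracy. The next section makes this informal picture precise.

## 3 Generative Stochastic Networks with inexact decoders

The visible and latent spaces $\mathcal X$ and $\mathcal H$ are standard Borel, and $\mathcal X$ has at least two points. A GSN with encoder $F$ and decoder $G$ is the chain
$$H_{t+1}\sim F(\cdot\mid X_t,H_t),\qquad X_{t+1}\sim G(\cdot\mid H_{t+1}).$$
The result we strengthen is Theorem 2 of Bengio et al. (2014).

**Theorem 1** (Bengio et al., 2014). **If** $H_0$ and $H_1$ have the same law given $X_0$ **and** $G$ is the law of $X_0$ given $H_1$, **then** every $(X_t,H_t)$ has the same law $\mu$ as $(X_0,H_0)$.

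We fix such a network. Let $P$ and $\nu$ be the visible and latent marginals of $\mu$, so that $\mu=\nu\otimes G$. Write $M(h)$ for a row of a kernel $M$, and $\Delta_x$ for a point mass. A decoder $Q$ defines the latent kernel
$$K_Q(h)=\int Q(dx\mid h)\,F(\cdot\mid x,h).$$
The exact kernel $K=K_G$ satisfies $\nu K=\nu$.

For a signed measure $u$ of total mass zero, let $\|u\|=\sup_S|u(S)|$. We call $\|\rho M-\rho\|$ the *leak* of $\rho$ under $M$. By telescoping,
$$\|\rho M^j-\rho\|\le j\,\|\rho M-\rho\|,\tag{1}$$
and this also holds for signed $\rho$. If all pairs of rows of $M$ are within distance $\theta$, then $M$ contracts $\|\cdot\|$ by the factor $\theta$. It contracts every $f$-divergence by the same factor (Del Moral et al., 2003). This applies in particular to $\mathrm{Hel}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, which is at most $\mathrm{KL}(p\|q)$.

We measure a decoder by its average error and its excess log-loss,
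$$\mathrm{err}(Q)=\int\|Q(h)-G(h)\|\,d\nu,\qquad \varepsilon(Q)=\int \mathrm{KL}\big(G(h)\,\|\,Q(h)\big)\,d\nu .$$
A learned network $(Q,F')$ has *error* $\mathrm{err}(Q)+\sup_{x,h}\|F'(x,h)-F(x,h)\|$. Let $K'$ be its latent kernel. Its stationary laws are the measures $\pi=\rho\otimes Q$ with $\rho K'=\rho$. If the error is at most $\delta$, then
$$\int\|K'(h)-K(h)\|\,d\nu\le\delta,\qquad \|\nu K'-\nu\|\le\delta,\qquad \|\pi-\mu\|\le\|\rho-\nu\|+\delta.\tag{2}$$
Let $\omega(\delta)$ be the supremum of $\|\pi-\mu\|$ over all such networks and their stationary laws.

A denoising autoencoder is the case $F(x,h)=\mathcal C(x)$, for a known corruption $\mathcal C$. There we also define $\omega_X(\delta)\le\omega(\delta)$, the supremum of the visible error $\|\pi_X-P\|$ when only the decoder is perturbed. In that case $\rho=\pi_X\mathcal C$, so $\|\rho-\nu\|\le\|\pi_X-P\|$.

### 3.1 Denoising autoencoders trained by log-likelihood

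Let $D_P(\xi)=\mathrm{KL}\big(P\,\|\,\tfrac12(P+\xi)\big)$, and define $D_\nu$ likewise. This is the $f$-divergence with $f(t)=\frac{t-1}2-\log\frac{1+t}2$. The ratio $f(t)/(\sqrt t-1)^2$ extends to a positive continuous function on $[0,\infty]$, so $D$ and $\mathrm{Hel}^2$ agree up to universal factors. The associated strong data processing constant (see Raginsky, 2016) is
$$\eta=\sup_{\xi\ne P}\frac{D_\nu(\xi\mathcal C)}{D_P(\xi)}\in[0,1].$$

**Theorem 2.** **If** $\Lambda$ is the smallest constant such that $D_P(\pi_X)\le\Lambda\,\varepsilon(Q)$ for every decoder and each of its stationary laws, with $\Lambda=\infty$ when there is none, **then**
$$\frac1{9(1-\eta)}\le\Lambda\le\frac1{1-\eta}.$$

*Proof.* Under $\frac12(\mu+\pi)$, the law of $X$ given $H=h$ is a mixture of $G(h)$ and $Q(h)$. Data processing, the chain rule and convexity give
$$D_P(\pi_X)\le \mathrm{KL}\big(\mu\,\|\,\tfrac12(\mu+\pi)\big)\le D_\nu(\pi_X\mathcal C)+\varepsilon(Q)\le\eta D_P(\pi_X)+\varepsilon(Q).$$
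Since $D_P\le\log2$, we may rearrange to get the upper bound.

Now take $\xi\neq P$ and $m=\frac12(P+\xi)$. Let $Q$ be the posterior of $X$ given $H\sim\mathcal C(X)$ under the prior $m$. Then $m$ is stationary for the visible chain, and the chain rule gives
$$\varepsilon(Q)=D_P(\xi)-D_\nu(\xi\mathcal C).$$
It therefore suffices to show that $D_P(m)\ge D_P(\xi)/9$.

Let $\xi$ have singular mass $s$ and density $1+z$ with respect to $P$, and put $\psi(u)=u-\log(1+u)$. Then
$$D_P(\xi)=\frac s2+\int\psi(z/2)\,dP,\qquad D_P(m)=\frac s4+\int\psi(z/4)\,dP.$$
For $u\ge-1/2$ we have $\psi(u/2)\ge\psi(u)/9$. Indeed, both sides and their first derivatives vanish at $0$, and their second derivatives satisfy $(2+u)^{-2}\ge(1+u)^{-2}/9$. ∎

The first display of this proof is a bounded version of the full conditional divergence inequality of Takabatake & Akaho (2021). Mixing with $P$ keeps both sides finite on general spaces. Theorem 5 will say exactly when $\eta<1$.

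### 3.2 The worst-case error of a general GSN

With a recurrent encoder, the latent law is no longer a function of the visible law, and we need a different argument. Say that a probability measure $\rho$ is *$s$-confined* if $\rho(B)=1$ for some $B$ with $\nu(B)\le s$. Define
$$\beta(\delta)=\inf\big\{\|\rho K_Q-\rho\| :\ \mathrm{err}(Q)\le\delta,\ \rho\text{ is }\tfrac12\text{-confined}\big\}.$$
Throughout, the infimum of an empty set of leaks is $1$.

**Theorem 3.** **If** the exact network satisfies the hypotheses of Theorem 1 **and** $0<\delta\le1$, **then**
$$\frac1{272}\cdot\frac{\delta}{\delta+\beta(\delta/2)}\ \le\ \omega(\delta)\ \le\ \frac{4\delta}{\delta+\beta(\delta)}.$$
For a denoising autoencoder, the same bounds hold for $\omega_X(\delta)$.

The upper bound rests on the following lemma.

**Lemma 1.** **If** $\rho\ne\nu$ is a probability measure, $\gamma=\rho-\nu$ **and** $M$ is a Markov kernel, **then** some $\frac12$-confined law has leak at most $\|\gamma M-\gamma\|/\|\gamma\|$ under $M$.

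*Proof.* Let $\gamma=\gamma_+-\gamma_-$ be the Jordan decomposition, carried by complementary sets $B_+$ and $B_-$. Both parts have mass $\|\gamma\|$. Since $\gamma_+M\ge\gamma M$,
$$\|\gamma_+M-\gamma_+\|=\sup_{S\subseteq B_+}\big(\gamma(S)-\gamma_+M(S)\big)\le\|\gamma M-\gamma\|.$$
The same holds for $\gamma_-$. One of $B_\pm$ has $\nu$-measure at most $1/2$, and we normalize the corresponding part. ∎

The lower bound uses restarts, which Vial & Subramanian (2019) used to show that mixing-time perturbation bounds are tight. Given a decoder $Q$, a latent law $\rho$ and $\lambda\in(0,1)$, use the encoder $(1-\lambda)F+\lambda\rho K_Q$. The resulting network has error at most $\mathrm{err}(Q)+\lambda$. For a denoising autoencoder, we get the same latent kernel and error bound by keeping $\mathcal C$ and using the decoder $(1-\lambda)Q+\lambda\rho Q$.

The rows of this latent kernel are within $1-\lambda$ of each other, so the chain is uniformly ergodic. Its stationary latent law $\rho^\lambda$ satisfies
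$$\rho^\lambda=(1-\lambda)\rho^\lambda K_Q+\lambda\rho K_Q,\qquad\text{hence}\qquad \|\rho^\lambda-\rho\|\le\frac{\|\rho K_Q-\rho\|}{\lambda}.\tag{3}$$

*Proof of Theorem 3.* Let $\rho$ be stationary for a network of error at most $\delta$, and put $m=\|\rho-\nu\|$. If $m>0$, then Lemma 1 and (2) give a $\frac12$-confined law with leak at most $\delta/m$ under $K'$. Its leak under $K_Q$ is at most $\delta/m+\delta$. Thus $m\beta(\delta)\le2\delta$, and (2) gives $\omega(\delta)\beta(\delta)\le3\delta$. Adding $\omega(\delta)\delta\le\delta$ proves the upper bound.

For the lower bound, put $\lambda=\delta/2$ and write $\omega$ for $\omega(\delta)$ or $\omega_X(\delta)$. We first show that $\omega\ge\lambda/4$. Choose $x$ with $P(\{x\})\le1/2$ and use the decoder $(1-\lambda)G+\lambda\Delta_x$. For a denoising autoencoder this chain has a stationary law. In general we ensure one by adding an encoder restart at rate $\lambda$. The stationary marginals satisfy
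$$\pi_X-P=(1-\lambda)(\rho-\nu)G+\lambda(\Delta_x-P),$$
so $\lambda/2\le2\omega$. This settles the case in which the set defining $\beta(\lambda)$ is empty.

Otherwise, take any $Q$ with $\mathrm{err}(Q)\le\lambda$ and any $\frac12$-confined $\rho$, with leak $a$ under $K_Q$. Put $r=a+\lambda$. We claim that $\omega\ge\lambda/(136r)$. For $r>1/4$ this follows from $\omega\ge\lambda/4$, so assume $r\le1/4$.

The measure $\gamma=\rho-\nu$ has $\|\gamma\|\ge1/2$ and $\|\gamma K_Q-\gamma\|\le r$. Both $\rho^\lambda$ and $\nu^\lambda$ come from networks of error at most $\delta$, so $u=\rho^\lambda-\nu^\lambda$ has $\|u\|\le2\omega$. By (3),
$$\lambda\gamma K_Q=(u-uK_Q)+\lambda uK_Q.$$
Apply $\frac1n\sum_{j<n}K_Q^j$ to both sides, with $n=\lfloor1/(4r)\rfloor\ge1/(8r)$. By (1), the left side then has norm at least $\lambda(\frac12-nr)\ge\lambda/4$. The first term on the right telescopes, so the right side has norm at most
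$$(2/n+\lambda)\|u\|\le34r\omega.$$
This proves the claim. Letting $a$ approach $\beta(\lambda)$ completes the proof. ∎

### 3.3 Alternate bounds with mixing times and escape rates

We now separate the two mechanisms of Section 2. Let $\tau$ be the smallest constant $\tau\ge1$ such that
$$\|\rho-\nu\|\le\tau\,\|\rho K-\rho\|\quad\text{for all laws }\rho,$$
with $\tau=\infty$ if there is none. This mixing time plays the role of the condition number in Schweitzer's bound. The *escape rate* is
$$\alpha(s)=\inf\big\{\|\rho K_Q-\rho\| :\ Q\text{ is any decoder},\ \rho\text{ is }s\text{-confined}\big\}.$$
For a denoising autoencoder it is the error of a hypothesis test:
$$\alpha(s)=\inf\{\mathcal C(B^c\mid x):\ x\in\mathcal X,\ \nu(B)\le s\}.\tag{4}$$
Indeed, $\rho K_Q$ is a mixture of the laws $\mathcal C(x)$, which gives "$\ge$". For "$\le$", take $Q\equiv\Delta_x$ and let $\rho$ be $\mathcal C(x)$ conditioned on $B$. The case $\mathcal C(B\mid x)=0$ is trivial.

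**Theorem 4.** For $0<\delta\le1$,
$$\frac1{1088}\min\Big\{1,\ \delta\Big(\tau+\frac1{\alpha(\delta/2)}\Big)\Big\}\ \le\ \omega(\delta)\ \le\ \delta\Big(65\tau+\frac{16}{\alpha(128\tau\delta)}\Big),\tag{5}$$
and the same holds for $\omega_X$ for a denoising autoencoder. More precisely, suppose $\tau<\infty$ and write $N=\lceil64\tau+16/a\rceil$, with $a$ as below.

(a) **If** a network has error at most $\delta$ **and** $a=\alpha(128\tau\delta)\ge2\delta$, **then** $\|\pi-\mu\|\le N\delta$.

(b) **If** $F'=F$, $\varepsilon(Q)\le\varepsilon$ **and** $a=\alpha(1024\tau\varepsilon)>0$, **then** $\mathrm{Hel}^2(\pi,\mu)\le7N\varepsilon$.

In both cases the stationary law $\pi=\rho\otimes Q$ exists and is unique. From any start, the average of the first $t$ latent laws is within $N/t$ of $\rho$.

**Lemma 2.** **If** $\alpha(s)>0$, $\nu(B)\le s$ **and** $\sup\|F'-F\|\le\alpha(s)/2$, **then** for every decoder and every start, the exit time $\zeta=\min\{t\ge0:H_t\notin B\}$ has mean at most $2/\alpha(s)$.

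*Proof.* Start at $h\in B$. Let $\rho$ be the expected occupation measure of the latent chain before time $\zeta\wedge m$, divided by $\mathbb E[\zeta\wedge m]$. This law is $s$-confined, and
$$\rho K'-\rho=\frac{\mathrm{law}(H_{\zeta\wedge m})-\Delta_h}{\mathbb E[\zeta\wedge m]}.$$
Hence $\alpha(s)\le1/\mathbb E[\zeta\wedge m]+\alpha(s)/2$. Let $m\to\infty$. ∎

*Proof of Theorem 4.* Lemma 1 with $M=K$ gives $\tau\le1/\beta(0)$. For $s\le1/2$ we also have $\beta(s)\le\alpha(s)$, because a decoder can be replaced by $G$ outside the confining set without changing the leak. Since $\beta$ is nonincreasing, Theorem 3 gives the lower bound in (5). The upper bound follows from (a), because it exceeds $1$ when the hypothesis of (a) fails.

We now prove (a) and (b). Write $A_n=\frac1n\sum_{j<n}K^j$, and define $A'_n$ in the same way from $K'$. A row of $A_n$ has leak at most $1/n$ under $K$, so
$$\|A_n(h)-\nu\|\le\tau/n.\tag{6}$$
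Take $n=\lceil16\tau\rceil$ and let
$$B=\{h:\|A'_n(h)-A_n(h)\|>1/16\}.$$
Outside $B$, the row $A'_n(h)$ is within $1/8$ of $\nu$.

We first bound $\nu(B)$. In case (a), combine (2) with $\nu K=\nu$ and the identity
$$K'^j-K^j=\sum_{i<j}K^i(K'-K)K'^{\,j-1-i}.$$
This gives $\int\|K'^j(h)-K^j(h)\|\,d\nu\le j\delta$. The average of $j$ over $0\le j<n$ is at most $8\tau$, so Markov's inequality gives $\nu(B)\le128\tau\delta$.

In case (b), the chain rule along a stationary exact trajectory gives
$$\int\mathrm{KL}\big(K^j(h)\,\|\,K'^j(h)\big)\,d\nu\le j\varepsilon,\tag{7}$$
as in the finite-sweep bound of Stevenson et al. (2026). By convexity, $\int \mathrm{KL}(A_n(h)\|A'_n(h))\,d\nu\le8\tau\varepsilon$. By Pinsker's inequality, the integrand exceeds $1/128$ on $B$. Thus $\nu(B)\le1024\tau\varepsilon$.

Next we use a shift-coupling argument (Aldous & Thorisson, 1993). Run the learned chain from any $h$. Let $T=\zeta+U$, where $\zeta$ is the exit time of $B$ and $U$ is independent and uniform on $\{0,\dots,n-1\}$. Lemma 2 gives $\mathbb ET\le2/a+8\tau\le N/8$. By the strong Markov property, the law of $H_T$ is within $1/8$ of $\nu$. The numbers of visits to any set during $[0,N)$ and $[T,T+N)$ differ by at most $T$. Therefore
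$$\|A'_N(h)-\nu A'_N\|\le\frac{\mathbb ET}N+\frac18\le\frac14.$$

It follows that $A'_N$ contracts by $1/2$ and has a unique fixed law $\rho$. Since $K'$ commutes with $A_N'$, we have $\rho K'=\rho$. Every $K'$-invariant law is fixed by $A'_N$, so $\rho$ is the only one. For any law $\xi$, contraction and (1) give
$$\|\xi-\rho\|\le2\|\xi A'_N-\xi\|\le(N-1)\|\xi K'-\xi\|.\tag{8}$$
Taking $\xi=A'_t(h)$ proves the claim on time averages. Taking $\xi=\nu$ and using (2) proves (a).

For (b), convexity and (7) give $\mathrm{Hel}^2(\nu,\nu A'_N)\le(N-1)\varepsilon/2$. By contraction,
$$\mathrm{Hel}(\rho,\nu)\le2^{-1/2}\,\mathrm{Hel}(\rho,\nu)+\mathrm{Hel}(\nu A'_N,\nu),$$
so $\mathrm{Hel}^2(\rho,\nu)\le6(N-1)\varepsilon$. Finally, $\mathrm{Hel}(\pi,\mu)\le\mathrm{Hel}(\rho,\nu)+\sqrt\varepsilon\le\sqrt{7N\varepsilon}$. ∎

The two sides of (5) evaluate $\alpha$ at points that differ by a factor of order $\tau$. Appendix A shows that neither side can be moved to the other's scale.

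### 3.4 Deciding whether a network is consistent

Call $K$ *ergodic* if every set $B$ with $K(h,B)=1$ for $\nu$-almost all $h\in B$ has $\nu(B)\in\{0,1\}$.

**Corollary 1.** **If** $K$ is ergodic **and** $\alpha(s)>0$ for some $s>0$, **then** $\omega(\delta)=O(\delta)$. Otherwise $\omega(\delta)\ge1/2$ for every $\delta>0$.

*Proof.* For the first claim it suffices, by (5), to show that $\tau<\infty$. This is a version of Doeblin's classical theorem (see Meyn & Tweedie, 2009), which we prove for completeness.

Put $m=\lceil4/\alpha(s)\rceil$. Lemma 2 and Markov's inequality give $A_m(h,B^c)\ge1/(2m)$ whenever $\nu(B)\le s$. Let $k(h,\cdot)\le1$ be a jointly measurable density of $A_m(h)\wedge\nu$ with respect to $\nu$. For every $h$,
$$\int k(h,\cdot)\,d\nu=\min_B\big[\nu(B)+A_m(h,B^c)\big]\ge c:=\min\{s,1/(2m)\}.$$
The functions $u_h=\int k(h,h')k(h',\cdot)\,\nu(dh')$ have integral at least $c^2$ and satisfy $A_m^2(h)\ge u_h\nu$. They lie in a compact subset of $L^2(\nu)$, because $k$ is a Hilbert–Schmidt kernel.

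By the mean ergodic theorem, the density of $(u_h\nu)A_n$ converges in $L^2(\nu)$ to the constant $\int u_h\,d\nu$. The convergence is uniform in $h$, since the operators are contractions and the set is compact. So for large $n$, any two rows of $M=A_m^2A_n$ share mass at least $c^2/2$. By contraction and (1),
$$\|\rho-\nu\|\le2c^{-2}\|\rho M-\rho\|\le2c^{-2}(2m+n)\|\rho K-\rho\|.$$

For the second claim, suppose first that $K$ is not ergodic. Conditioning $\nu$ on a nontrivial invariant set or its complement gives a $\frac12$-confined law with no leak. If instead $\alpha(s)=0$ for all $s>0$, we use $\beta\le\alpha$. In both cases $\beta(s)=0$ for all $s>0$. Now (3), with $\lambda=\delta/2$, gives stationary latent laws arbitrarily close to $\frac12$-confined ones. ∎

For denoising autoencoders the criterion is simpler, and it is necessary even for weak convergence. Define the *overlap*
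$$\kappa=1-\sup_x\|\mathcal C(x)-\nu\|=\inf_{x,B}\big[\nu(B)+\mathcal C(B^c\mid x)\big].$$

**Theorem 5.** Consider a denoising autoencoder with $\mathcal X$ Polish and $P$ not a point mass. **If** $K$ is ergodic **and** $\kappa>0$, **then** $\omega_X(\delta)=O(\delta)$ and $\eta<1$. Otherwise $\eta=1$, and there are decoders with $\varepsilon(Q_n)\to0$ whose chains are uniformly ergodic, but whose stationary visible laws do not converge weakly to $P$.

*Proof.* By (4), $\alpha(s)\ge\kappa-s$. Under the two hypotheses, Corollary 1 therefore applies, and its proof gives $\tau<\infty$. Theorem 4(b) bounds $D_P(\pi_X)$ by a multiple of $\varepsilon(Q)$ when the latter is small, and $D_P\le\log2$ covers the remaining decoders. Thus $\Lambda<\infty$, and Theorem 2 gives $\eta<1$.

If $K$ is not ergodic, take an invariant law $\rho\ne\nu$. The decoder $(1-\lambda)G+\lambda\rho G$ has excess loss at most $-\log(1-\lambda)$. Its stationary visible law is $\rho G\neq P$ for every $\lambda$.

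If $\kappa=0$, then for each $\lambda\le1/2$ there are a point mass $\xi$ and a set $B$ with
$$\nu(B)\le\lambda^2,\qquad \xi\mathcal C(B^c)\le\lambda^2.\tag{9}$$
Let $Q=(1-w)G+w\xi$, where $w=1-\lambda^2$ on $B$ and $w=\lambda$ elsewhere. The chain is uniformly ergodic because $w\ge\lambda$. As $\lambda\to0$,
$$\varepsilon(Q)\le\lambda^2\log(1/\lambda^2)-\log(1-\lambda)\to0.$$
Let $q=\int w\,d\rho$, where $\rho$ is the stationary latent law. Then $\pi_X\ge q\xi$ and $\rho\ge q\,\xi\mathcal C$, so
$$q\ge q(1-\lambda^2)^2+(1-q)\lambda.$$
Hence $\|\pi_X-\xi\|\le1-q\le2\lambda$. Such laws can converge weakly only to a point mass.

In both cases $\Lambda=\infty$, so $\eta=1$. ∎

The last construction works for any law $\xi$ satisfying (9). Take Gaussian corruption on $\mathbb R^d$ and any $P$. Let $B$ be the complement of a growing ball, and let $\xi$ be uniform on a unit cube far outside it. Then $\varepsilon(Q)\to0$ and $Q(h)\to G(h)$ uniformly on bounded sets, yet $\pi_X$ escapes to infinity.

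Now let $d=1$, give $P$ a positive density, and map $\mathbb R$ onto $(0,1)$ by the logistic function. The example then has finite volume and positive densities throughout. It shows that Theorem 1 and Corollary 1 of Bengio et al. (2013) fail as stated, whether consistency of the decoder means pointwise convergence or convergence of the log-loss. The following corollary supplies sufficient hypotheses, and it allows arbitrarily local noise.

**Corollary 2.** **If** $\mathcal X$ is a compact connected metric space, $P$ has full support **and** $x\mapsto\mathcal C(x)$ is continuous in total variation, **then** $\omega_X(\delta)=O(\delta)$ and $\eta<1$.

*Proof.* Suppose $\kappa=0$. By compactness, there are $x$ and $B$ with $\mathcal C(B\mid x)=1$ and $\nu(B)=0$. But $\mathcal C(B\mid\cdot)$ is then positive near $x$, which forces $\nu(B)>0$.

If $B$ is invariant, then
$$\int\mathcal C(B\mid x)\,\mathcal C(B^c\mid x)\,dP=\int_BK(h,B^c)\,d\nu=0.$$
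The continuous function $\mathcal C(B\mid\cdot)$ therefore takes values in $\{0,1\}$, and it is constant by connectedness. So $K$ is ergodic, and Theorem 5 applies. ∎

Any additive noise with a density satisfies the continuity hypothesis.

### 3.5 Consistency of dependency networks

Bengio et al. (2014) represent a dependency network on $d\ge2$ variables by the corruption $H=(i,X_{-i})$, with $i$ uniform. Takabatake & Akaho (2026) prove consistency for finite alphabets. We can say exactly how far this extends to countable ones.

**Proposition 1.** Let $P$ be positive on a product of $d\geq 2$ countable sets. **If** at most one of the sets is infinite, **then** $\mathrm{Hel}^2(\pi_X,P)=O(\varepsilon(Q))$. Otherwise there are dependency networks with positive, compatible conditionals for which $\varepsilon(Q)\to0$ and $\|\pi_X-P\|\to1/2$.

*Proof.* Positivity makes $K$ ergodic. With $p_i(x)=P(X_{-i}=x_{-i})$, we have $\kappa=\inf_x\frac1d\sum_ip_i(x)$. If all sets except the $i$-th are finite, then $p_i$ is bounded below, and Theorems 2 and 5 apply.

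If two sets are infinite, choose $x$ with increasingly rare values in both coordinates. Then every $p_i(x)$ tends to $0$. Let $Q$ consist of the conditionals of $m=\frac12(P+\Delta_x)$, so that $m$ is the stationary law. We have $Q=G$ except at the $d$ points $(i,x_{-i})$, where $Q\ge\frac12p_i(x)G$. Thus
$$\varepsilon(Q)\le\frac1d\sum_ip_i(x)\log\frac2{p_i(x)}\to0,\qquad\|m-P\|\to\frac12.\qquad∎$$

## 4 Worked Example of Local Noise

Local noise is attractive because it makes the decoder's task simple. We now compute the accuracy it demands in return.

Let $\mathcal X=\mathcal H=(\mathbb R/\mathbb Z)^d$, and let $P$ have a density with values in $[1/L,L]$. Let $\mathcal C(x)$ be uniform on the cube of side $\sigma\in(0,1]$ centered at $x$. The density of $\nu$ then also lies in $[1/L,L]$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d$ and $L$.

**Theorem 6.** There is $c>0$ with the following property. **If** $\delta\le c\sigma^d$, **then** $\omega_X(\delta)\asymp\min(1,\delta/\sigma^2)$. **If** $\delta\ge L\sigma^d$, **then** $\omega_X(\delta)=1$.

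For $d\ge3$, the worst-case error thus rises from order $\sigma^{d-2}$ to $1$ while $\delta$ changes by a constant factor. The proof adapts the Fourier argument of Nash (1958) and the level-set truncation of De Giorgi (1957).

*Proof.* A decoder that returns $x$ on the cube around $x$, and equals $G$ elsewhere, has error at most $L\sigma^d$. It keeps $\Delta_x$ stationary, which proves the second claim.

*Functional inequalities.* Let $J=\nu\otimes K$ and
$$\mathcal E(\phi)=\tfrac12\int(\phi(h')-\phi(h))^2\,dJ=\int\mathrm{Var}_{\mathcal C(x)}(\phi)\,dP.$$
The Fourier multiplier of the noise is $\prod_i\sin(\pi\sigma k_i)/(\pi\sigma k_i)$. Comparing $P$ with Lebesgue measure gives
$$\mathcal E(\phi)\gtrsim\sum_{k\in\mathbb Z^d}\min(1,\sigma^2|k|_\infty^2)\,|\hat\phi(k)|^2\gtrsim\sigma^2\,\mathrm{Var}_\nu(\phi).\tag{10}$$
If $\phi$ vanishes outside a set of $\nu$-measure $s\le1/2$, then
$$\int\phi^2d\nu\lesssim(1+s^{2/d}\sigma^{-2})\,\mathcal E(\phi).\tag{11}$$
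To see this, note that $|\hat\phi(k)|^2\le Ls\|\phi\|_2^2$, and put $R=(2Ls)^{-1/d}/3$. If $R\ge1$, there are at most $(3R)^d$ frequencies with $|k|_\infty\le R$. They carry at most half of $\|\phi\|_2^2$, and the first inequality in (10) bounds the rest. If $R<1$, then $s\gtrsim1$, and (11) follows from (10) and $\int\phi^2d\nu\le2\,\mathrm{Var}_\nu(\phi)$.

*Lower bound.* Let $\phi$ be $\cos(2\pi h_1)$ minus its $\nu$-mean. Then $\mathrm{Var}_\nu(\phi)\gtrsim1$ and $\mathcal E(\phi)\lesssim\sigma^2$. The operator $K$ is a positive semidefinite contraction on $L^2(\nu)$, and $1-t^j\le j(1-t)$ on $[0,1]$. Together with (6), this gives
$$\mathrm{Var}_\nu(\phi)-n\mathcal E(\phi)\le\langle\phi,A_n\phi\rangle_\nu\le4\tau/n.$$
Taking $n$ to be a small multiple of $\sigma^{-2}$ yields $\tau\gtrsim\sigma^{-2}$ for small $\sigma$. For the remaining $\sigma$, the bound $\tau\ge1$ suffices. Now apply (5).

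*Upper bound.* Put $v=\sigma^{\max(d,2)}$. We show that $\beta(\delta)\gtrsim\sigma^2$ when $\delta\le cv$. By Theorem 3 this is enough, since for $d=1$ and $\delta>c\sigma^2$ the claimed upper bound is trivial.

Let $\mathrm{err}(Q)\le\delta$, and let $\rho_0$ be $\frac12$-confined with leak $a$ under $K_Q$. The law $\rho=\rho_0K_Q$ has leak at most $a$ and satisfies $\|\rho-\nu\|\ge\frac12-a$. It has a density $b\le L\sigma^{-d}$ with respect to $\nu$.

For $w>0$ and $r\in\{0,1\}$, let $\phi=\min\{1,(b/w-r)_+\}$. We claim that
$$\mathcal E(\phi)\le2a/w+72\delta.\tag{12}$$
Put $J'=\nu\otimes K_Q$ and $g(h,h')=(r+\phi(h))(\phi(h')-\phi(h))$. The function $b-w(r+\phi)$ is positive only where $\phi=1$, and negative only where $\phi=0$. Hence
$$-a\le\int b(h)\big(\phi(h')-\phi(h)\big)\,dJ'\le w\int g\,dJ'.$$
Both marginals of $J$ equal $\nu$, so $\int g\,dJ=-\mathcal E(\phi)$. We also have $|g|\le2$, $\int g^2dJ\le8\mathcal E(\phi)$, and $e:=\mathrm{Hel}^2(J,J')\le2\delta$. Write
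$$dJ'-dJ=2\sqrt{dJ}\,\big(\sqrt{dJ'}-\sqrt{dJ}\big)+\big(\sqrt{dJ'}-\sqrt{dJ}\big)^2.$$
The Cauchy–Schwarz inequality then gives
$$\int g\,dJ'\le-\mathcal E(\phi)+2\sqrt{8\mathcal E(\phi)e}+2e\le-\tfrac12\mathcal E(\phi)+18e,$$
which proves (12).

For $k\ge1$, let $s_k=\nu(b>2^k)\le2^{-k}$. Apply (11) and (12) with $w=2^k$ and $r=1$. Since $s^{2/d}\sigma^{-2}\le1+s/v$ for $s\le1$,
$$2^ks_{k+1}\lesssim(1+s_k^{2/d}\sigma^{-2})(a+2^k\delta)\le a\big(1+2^{-2k/d}\sigma^{-2}\big)+2^k\delta\,(2+s_k/v).$$
Only indices with $2^k\le L\sigma^{-d}$ contribute, and there are $O(\sigma^{-2})$ of them. Also $\sum_k2^ks_k\le2$. Summing over these indices gives
$$\int(b-4)_+\,d\nu\le\sum_{k\ge1}2^{k+1}s_{k+1}\lesssim\frac a{\sigma^2}+\frac\delta v.$$
Taking $w=4$ and $r=0$ in (12), and using (10), gives $\mathrm{Var}_\nu(b\wedge4)\lesssim(a+\delta)/\sigma^2$. Therefore
$$1-2a\le\int|b-1|\,d\nu\le\sqrt{\mathrm{Var}_\nu(b\wedge4)}+2\int(b-4)_+\,d\nu\lesssim\sqrt{\frac{a+\delta}{\sigma^2}}+\frac a{\sigma^2}+\frac\delta v.$$
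If $\delta\le cv$ with $c$ small, this forces $a\gtrsim\sigma^2$. ∎

Collapse can also be very cheap for binary data. Suppose each of $d$ bits is flipped independently with probability $p$. Averaging over uniform $x$ and using the Cauchy–Schwarz inequality gives, for every $P$,
$$\kappa\le2^{-d}\sum_{x,h}\sqrt{\mathcal C(h\mid x)\,\nu(h)}\le\Big(\tfrac12+\sqrt{p(1-p)}\Big)^{d/2}.$$
For 784 pixels and 40% salt-and-pepper noise, we have $p=0.2$ and $\kappa\le0.9^{392}<1.2\cdot10^{-18}$. Take $x$ and $B$ attaining $\kappa$, and decode $B$ to $x$. Apply (3) with $\lambda=10^{-15}$, taking $\rho$ to be $\mathcal C(x)$ conditioned on $B$. The resulting decoder has error below $2\cdot10^{-15}$, and its chain spends more than 99% of its time on one image.

## 5 Conclusion

We have replaced the exact decoder in the GSN theorem by one that is accurate on average, and found the resulting worst-case error up to universal constants. The error tends to zero exactly when the exact chain is ergodic and the encoder forces an escape from sufficiently rare sets at a rate bounded below. In that case it tends to zero linearly. For denoising autoencoders, the escape condition is simply $\sup_x\|\mathcal C(x)-P\mathcal C\|<1$.

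These are worst-case results over all decoders of a given accuracy, and a restricted model class may behave better. For recurrent networks, the lower bounds concern the joint law and allow a uniformly small error in the encoder. For denoising autoencoders, they concern the visible law and perturb only the decoder.

## A Supplemental Examples

The lower bound in (5) cannot evaluate $\alpha$ at a constant multiple of $\tau\delta$. In Section 4, $\tau\gtrsim\sigma^{-2}$ and $\alpha(s)=0$ for $s\ge L\sigma^d$. Such a bound would therefore give a constant error at some $\delta=O(\sigma^{d+2})$, contradicting Theorem 6 as $\sigma\to0$.

The upper bound cannot evaluate $\alpha$ at $\tau\delta/8$, even when $\tau$ is large and the constants in front are increased. Let $\mathcal H=\{0,1,\dots,m\}$, with $\nu(i)=p$ for $i\ge1$ and $mp\le1/2$. Let $X$ be a fair bit independent of $H$. The encoder moves $i\to i+1$ for $1\le i<m$, and its other moves are as follows:

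- If $x=0$, it moves $m\to1$ and $0\to0$.
- If $x=1$, it moves $m\to0$. From $0$ it moves to $1$ with probability $p/(1-mp)$, and stays otherwise.

Both rules preserve $\nu$, so the hypotheses of Theorem 1 hold.

The exact chain hits $0$ in mean time at most $2m$. As in the proof of Theorem 4, each row of $A_{8m}$ is then within $1/4$ of $A_{8m}(0)$, and the argument for (8) gives $\tau\le8m$. The uniform law on $\{1,\dots,m\}$ has leak $1/(2m)$, so $\tau\ge m$.

A set $B$ with $\nu(B)<mp$ is a proper subset of the cycle $\{1,\dots,m\}$. Let $V(h)\le m$ count the steps around the cycle needed to leave $B$, with $V=0$ outside $B$. Under any decoder, each step from $B$ decreases $V$ by at least $1$. Hence $\alpha(s)\ge1/m$ for $s<mp$.

Now take $\delta=p/2$, and let $p\to0$ with $m$ fixed. Then
$$\delta\Big(\tau+\frac1{\alpha(\tau\delta/8)}\Big)\le9m\delta\to0.$$
The decoder that always outputs $0$ at $h=m$, and is exact elsewhere, has error $\delta$ and keeps the chain on the cycle. Thus $\omega(\delta)\ge1-mp\to1$.
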